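# The gradient rank controls the barrier parameter of semi-infinite programs with convex quadratic or affine second-order cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local reduction methods rest on the fact that, near a regular point, a semi-infinite program is described by few constraints. In this paper, we prove a global counterpart for interior-point methods, under a Slater-type condition and without regularity assumptions. Let $\rho$ be the largest number of linearly independent constraint gradients at one point. We show that every finite or infinite system of convex quadratic constraints has a self-concordant barrier with parameter $O(\rho)$, whatever the numbers of variables and constraints. For suitable right-hand sides, every barrier has parameter at least $\rho$. For affine second-order cone constraints, with $\rho$ computed from their determinants, we obtain the upper bound $O(\rho^2)$. For affine hyperbolic constraints of fixed degree $r$, we obtain $O(\rho^r)$. The last two bounds follow from a general intersection rule: if $-\log q_t$ are barriers with parameter $\vartheta$ and the functions $q_t$ span a space of dimension $D$, then the intersection of their domains has a barrier with parameter $O(\vartheta^4D)$. Like the universal barrier, which they generalize, our barriers are defined by integrals, and we do not claim that they can be evaluated efficiently.

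**Keywords.** semi-infinite programming; second-order cone constraints; convex quadratic constraints; local reduction; self-concordant barrier

## 1 Introduction

We study the semi-infinite second-order cone program (SISOCP)

$$\begin{aligned}&\underset{x\in\mathbb R^n}{\text{Minimize}}&& f^\top x\\ &\text{subject to}&& g(x,t)\in\mathcal K^m\quad\text{for all }t\in T,\end{aligned}\tag{1.1}$$where $f\in\mathbb R^n$, $T$ is an arbitrary nonempty index set, each $g(\cdot,t)$ is affine, and $\mathcal K^m:=\{(z_1,\tilde z)\mid z_1\ge\|\tilde z\|\}$ is the second-order cone (SOC). The *determinant* of the constraint with index $t$ is the quadratic function

$$q_t(x):=g_1(x,t)^2-\|\tilde g(x,t)\|^2 .\tag{1.2}$$

An important special case has convex quadratic constraints:

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ f^\top x\quad\text{subject to}\quad q_t(x):=l_t(x)-\|B_tx\|^2\ge0\quad\text{for all }t\in T,\tag{1.3}$$

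where each $l_t$ is affine. It arises from $g=((l_t+1)/2,\,(l_t-1)/2,\,B_tx)$. After the error is squared, every linear vector-valued Chebyshev approximation problem takes the form (1.3).

Okuno and Fukushima [15] extended the local reduction method [6] to SISOCPs, allowing nonlinear data. They replace the problem, near each iterate, by one with finitely many SOC constraints, and apply an SQP-type method. Their convergence theory requires regularity of the lower-level problem at all iterates and accumulation points, and gives no global iteration bound. On the other hand, a program with $N$ affine SOC constraints has a self-concordant barrier with parameter $2N$, however large $n$ and $m$ are. This suggests a question. If a problem can never have many independent active constraints, does it behave *globally* like a problem with few constraints?

We measure the possible size of a nondegenerate local reduction by the *gradient rank*

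$$\rho:=\max_{x\in\mathbb R^n}\ \dim\operatorname{span}\{\nabla q_t(x)\mid t\in T\}.\tag{1.4}$$

We measure global behavior by the best barrier parameter of the feasible set. Let $\nu^*$ be its supremum over the tightened systems $q_t(x)\ge c(t)$, with $c\ge0$ arbitrary. Assuming that the constraints hold strictly on a common open set, we prove

$$\begin{aligned}&\rho\le\nu^*\le C\rho&&\text{for convex quadratic constraints},\\ &\rho\le\nu^*\le C\rho^2&&\text{for affine SOC constraints},\end{aligned}\tag{1.5}$$

where $C$ is an absolute constant. For affine hyperbolic constraints of degree at most $r$, we prove $\rho\le\nu^*\le100\,r^4\binom{\rho+r}{r}$. Thus, in each class, the barrier parameter is bounded uniformly in the right-hand side if and only if the gradient rank is bounded. For convex quadratic constraints the order is exact. For general SOC constraints we do not close the gap between $\rho$ and $\rho^2$.

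For linear constraints, $\rho$ is the rank of the constraint matrix, and the first line of (1.5) is the classical result of Nesterov and Nemirovskii [14] on the universal barrier. That barrier has parameter $n$ on any convex domain in $\mathbb R^n$ that contains no line [11]; see also [3, 4, 7]. Computable barriers that replace some or almost all of the dependence on the number of constraints by dependence on $n$ are known for linear programs [10], convex quadratic constraints [1] and semidefinite programs [18]. For nonlinear constraints, however, $n$ can be arbitrarily larger than $\rho$. A single ball already has $\rho=1$.

The known bounds that avoid both $n$ and $|T|$ use special structure. For concave $q_t$, the composition rule in [14, Section 5.1], applied to a universal barrier, gives a bound of the order of $\dim\operatorname{span}\{q_t\}$. This dimension can be of order $\rho^2$, and the rule does not apply to (1.2), which need not be concave. Kapelevich, Coey and Vielma [8] obtain a parameter independent of $m$ for a sum-of-squares inner approximation of polynomial SOC constraints. To our knowledge, no bound in terms of the gradient rank was known for nonlinear constraints, even for finite $T$.

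Our constructions build on the characteristic function of a cone, used as a barrier by Güler [4], and on its analysis through log-concave distributions by Bubeck and Eldan [3]. We integrate over nonlinear valid inequalities in place of linear ones. For (1.3), the domain of integration is a curved family of quadratics of dimension at most $2\rho+1$. This family need not be convex, but its first-order Taylor data at every point form a convex cone.

The remainder of the paper is arranged as follows. Section 2 proves the lower bound and describes systems of small gradient rank. Section 3 proves the intersection rule and applies it to SOC and hyperbolic constraints. Section 4 proves the sharp bound for convex quadratic constraints. Section 5 gives iteration bounds and examples, and Section 6 lists open questions.

We use the following notation. When a point $x$ and a direction $h$ are fixed, $F',F'',F'''$ are the derivatives of $\tau\mapsto F(x+\tau h)$ at $\tau=0$. Probability, expectation, variance and covariance are written $\mathrm P$, $\mathrm E$, $\operatorname{Var}$ and $\operatorname{Cov}$. The symbol $\preceq$ denotes the semidefinite order.

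## 2 Gradient rank and local reduction

**Definition 2.1** (Barrier)**.** *A convex $C^3$ function $F$ on an open convex set $\Omega$ is a $\nu$-barrier if $F(x)\to\infty$ whenever $x$ tends to a boundary point, and if, for all $x\in\Omega$ and all $h$,*
$$|F'''|\le2(F'')^{3/2},\qquad (F')^2\le\nu F''.$$
*The infimum of the numbers $\nu$ for which $\Omega$ has a $\nu$-barrier is denoted by $\nu(\Omega)$.*

We use two standard facts [13, Chapter 4], [14, Chapter 2]. The first does not require the inequality involving $\nu$.

**(B1)** If $x\in\Omega$ and $h^\top\nabla^2F(x)h<1$, then $x+h\in\Omega$.

**(B2)** If $x\in\Omega$ and $x'\in\operatorname{cl}\Omega$, then $\nabla F(x)^\top(x'-x)\le\nu$.

The next assumption is in force throughout the paper.

**Assumption 2.2.** *There is $\vartheta\ge1$ such that, for each $t\in T$, the function $-\log q_t$ is a $\vartheta$-barrier on an open convex set $\Omega_t$. Moreover, $\Omega:=\operatorname{int}\bigcap_{t\in T}\Omega_t$ is nonempty.*

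The barrier condition holds in the following cases [14, 5].

- *Convex quadratic constraints:* $\Omega_t=\{x\mid q_t(x)>0\}$ and $\vartheta=1$.
- *SOC constraints:* $\Omega_t=\{x\mid g(x,t)\in\operatorname{int}\mathcal K^m\}$ and $\vartheta=2$.
- *Hyperbolic constraints:* $q_t$ is a hyperbolic polynomial of degree at most $r$ composed with an affine map, $\Omega_t$ is the preimage of the open hyperbolicity cone, and $\vartheta=r$.

In each case $\operatorname{cl}\Omega$ is the feasible set. For (1.1) with compact $T$ and continuous $g$, the condition $\Omega\ne\emptyset$ is Slater's condition. For $c:T\to[0,\infty)$, we put

$$\Omega_t(c):=\{x\in\Omega_t\mid q_t(x)>c(t)\},\qquad\Omega(c):=\operatorname{int}\bigcap_{t\in T}\Omega_t(c).$$

These sets are convex. We let $\nu^*$ be the supremum of $\nu(\Omega(c))$ over all $c$ with $\Omega(c)\neq\emptyset$. In particular, $\nu(\Omega)\le\nu^*$.

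Whenever $\rho$ appears, the $q_t$ are polynomials, and we leave aside the trivial case $\rho=0$. A nonzero minor of a polynomial Jacobian cannot vanish on an open set. Hence there are $\bar x\in\Omega$ and $t_1,\dots,t_\rho\in T$ such that $\nabla q_{t_1}(\bar x),\dots,\nabla q_{t_\rho}(\bar x)$ are linearly independent. We fix these and set

$$L:=\operatorname{span}\{\nabla q_t(\bar x)\mid t\in T\}.$$

Let $\bar c(t_i):=q_{t_i}(\bar x)$ for $i=1,\dots,\rho$, and $\bar c(t):=0$ otherwise. Near $\bar x$, the system with right-hand side $\bar c$ reduces to exactly $\rho$ constraints with independent gradients. So $\rho$ is the largest number of independent active constraints over all right-hand sides.

The following lower bound adapts [14, Proposition 2.3.6] to a curved corner.

**Proposition 2.3.** *We have $\nu^*\ge\rho$.*

*Proof.* Choose $h_1,\dots,h_\rho$ with $\nabla q_{t_i}(\bar x)^\top h_j=\delta_{ij}$, and let
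$$G_\varepsilon:=\Big\{s\in\mathbb R^\rho\ \Big|\ \bar x+\varepsilon\sum_js_jh_j\in\Omega(\bar c)\Big\}.$$
Since $\log q_{t_i}$ is concave, $G_\varepsilon$ lies in the open positive orthant. By Taylor's formula, $0\in\operatorname{cl}G_\varepsilon$, and $G_\varepsilon$ contains any given compact subset of that orthant when $\varepsilon>0$ is small.

Let $e:=(1,\dots,1)$ and $R>0$. Take $\varepsilon$ so small that $G_\varepsilon$ contains $e$ and all points $e+2Re_i$. A $\nu$-barrier on $\Omega(\bar c)$ induces a $\nu$-barrier $F$ on $G_\varepsilon$. Put $\phi(\tau):=F(e+\tau e_i)$.

Since $e-e_i\notin G_\varepsilon$, (B1) gives $\phi''(0)\ge1$. Self-concordance gives $|((\phi'')^{-1/2})'|\le1$, so $\phi''(\tau)\ge(1+\tau)^{-2}$ on $[0,R]$. Also, $\phi'(R)\le\nu/R$ by (B2). Therefore
$$-\partial_iF(e)=\int_0^R\phi''(\tau)\,d\tau-\phi'(R)\ge\frac R{1+R}-\frac\nu R .$$
By (B2) with $x'=0$, we have $-\sum_i\partial_iF(e)\le\nu$. Summing over $i$ and letting $R\to\infty$ yields $\nu\ge\rho$. □

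The arguments in the next proposition are known in algebra. Part (a) uses the truncated power series argument of [9], and part (b) is a standard argument for locally linearly dependent operators [2].

**Proposition 2.4.** *Suppose that all $q_t$ are polynomials of degree at most $r$. Let $W_0$ be the span of these polynomials and the constants.*

(a) *We have $\dim W_0\le\binom{\rho+r}{r}$.*

(b) *Let $r=2$. Let $\Pi$ be the orthogonal projection onto $L$, and let $\mathcal Q$ be the space of polynomials of degree at most two that depend only on $\Pi x$. Then $W_0\subseteq\operatorname{span}\{q_{t_1},\dots,q_{t_\rho}\}+\mathcal Q$.*

*Proof.* (a) Complete $\pi:=(q_{t_1},\dots,q_{t_\rho})$ to a smooth coordinate system near $\bar x$. By maximality of $\rho$, the gradient of any $q\in W_0$ lies in the span of the gradients of the components of $\pi$ throughout a neighborhood of $\bar x$. Hence $q=\phi_q\circ\pi$ on a coordinate box, where $\phi_q$ is smooth and depends linearly on $q$.

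If the Taylor polynomial of degree $r$ of $\phi_q$ at $\pi(\bar x)$ vanishes, then $q(x)=O(\|x-\bar x\|^{r+1})$, and so $q=0$. Thus $W_0$ embeds in the polynomials of degree at most $r$ in $\rho$ variables.

(b) Let $q\in W_0$. After subtracting a combination of the $q_{t_i}$, we may assume $\nabla q(\bar x)=0$. With $H:=\nabla^2q$, we then have $\nabla q(\bar x+\tau h)=\tau Hh$. If $Hh\notin L$ for some $h$, the gradients of $q,q_{t_1},\dots,q_{t_\rho}$ at $\bar x+\tau h$ would be independent for small $\tau\ne0$, contradicting (1.4). So the range of $H$ lies in $L$. By symmetry $H=\Pi H\Pi$, and hence $q\in\mathcal Q$. □

## 3 An intersection rule for infinitely many constraints

We first collect the probabilistic facts that we need.

**Lemma 3.1.** *Let $\mathcal C\subseteq\mathbb R^d$ be a convex cone with nonempty interior, and let $R$ be a linear function such that $\{\theta\in\mathcal C\mid R(\theta)\le1\}$ is bounded. Let $\theta$ have density proportional to $e^{-R}$ on $\mathcal C$. Let $X$ be an affine function of $\theta$ with standard deviation $\sigma$. Then:*

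(a) $|\mathrm E(X-\mathrm EX)^3|\le2\sigma^3$;

(b) $\sigma\le4\,\mathrm E|X|$;

(c) *if $\mathrm P(|X|\le s)\ge1/2$, then $|\mathrm EX|\le7s$;*

(d) *if $X$ is linear, then $(\mathrm EX)^2\le d\sigma^2$.*

*Proof.* We may assume $\sigma>0$. Marginals of log-concave densities are log-concave [16], so $X$ has a log-concave density. For such a variable, (a) is [3, Lemma 2], and the density is at most $1/\sigma$ by [12, Lemma 5.5].

Thus $\mathrm P(|X|\le s)\le2s/\sigma$, and integrating the tail probability gives (b). In (c), the same inequality gives $\sigma\le4s$, and Chebyshev's inequality gives $|\mathrm EX|\le s+\sqrt2\,\sigma\le7s$.

For (d), polar coordinates show that $R(\theta)$ is independent of $\theta/R(\theta)$ and has a gamma distribution with mean and variance $d$. Hence $\operatorname{Cov}(X,R)=d\,\mathrm E(X/R)=\mathrm EX$. Now apply the Cauchy–Schwarz inequality. □

Fix $c\ge0$ and write $p_t:=q_t-c(t)$. For $x\in\Omega_t(c)$ and a direction $h$, define
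$$u_t:=\frac{p_t'}{p_t},\qquad\kappa_t:=(-\log p_t)''=u_t^2-\frac{p_t''}{p_t},\qquad w_t:=\frac{p_t'''}{p_t}.$$

**Lemma 3.2.** *We have $u_t^2\le\vartheta\kappa_t$ and $|w_t|\le6(\vartheta\kappa_t)^{3/2}$. Moreover, $x+h\in\Omega_t(c)$ whenever $25\vartheta^3\kappa_t<1$.*

*Proof.* We omit the index $t$. Differentiation gives
$$(-\log p)'''=u^3-3u\kappa-w.\tag{3.1}$$
Let $u_0,\kappa_0,w_0$ be the values for $c(t)=0$. By Assumption 2.2 and (3.1), we have $u_0^2\le\vartheta\kappa_0$ and
$$|w_0|\le(\vartheta^{3/2}+3\vartheta^{1/2}+2)\kappa_0^{3/2}\le6(\vartheta\kappa_0)^{3/2}.$$
In general, with $\alpha:=q/p\ge1$,
$$u=\alpha u_0,\qquad w=\alpha w_0,\qquad\kappa=\alpha\kappa_0+\alpha(\alpha-1)u_0^2 .$$
Hence $u^2=\alpha u_0^2+\alpha(\alpha-1)u_0^2\le\vartheta\kappa$. The bound on $w$ follows from $\kappa\ge\alpha\kappa_0$.

By (3.1), $|(-\log p)'''|\le10(\vartheta\kappa)^{3/2}$. Thus $-25\vartheta^3\log p$ is convex, satisfies the third-derivative inequality in Definition 2.1, and tends to infinity at the boundary of $\Omega_t(c)$. The last claim follows from (B1). □

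In the following theorem, the $q_t$ need not be polynomials.

**Theorem 3.3.** *Suppose that Assumption 2.2 holds, that $\Omega(c)\ne\emptyset$, and that the restrictions of the functions $p_t$ to $\Omega(c)$ span a space $W$ of finite dimension $D$. Let $\mathcal C\subseteq W$ be the closed convex cone that they generate, and put*
$$F(x):=\log\int_{\mathcal C}e^{-p(x)}\,dp,\tag{3.2}$$
*where $dp$ is a Lebesgue measure on $W$. Then $100\,\vartheta^3F$ is a $100\,\vartheta^4D$-barrier on $\Omega(c)$.*

*Proof.* We first show that $F$ is well defined. By Lemma 3.2, each $p_t^{1/\vartheta}$ is concave. Given $x,x'\in\Omega(c)$, we can write $x=sx'+(1-s)x''$ with $s\in(0,1)$ and $x''\in\Omega(c)$. Then
$$p(x)\ge s^\vartheta p(x')\ge0$$
for every $p=p_t$, and hence for every $p\in\mathcal C$. Finitely many evaluation points determine the elements of $W$. It follows that $\|p\|\le\beta\,p(x)$ on $\mathcal C$, for any fixed norm and some $\beta=\beta(x)$.

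Thus $\mathcal C$ is pointed, and evaluation at $x$ lies in the interior of its dual cone. There the Laplace transform of $\mathcal C$ is finite and smooth. So $F$ is of class $C^3$.

Fix $x$ and $h$. Let $p$ be a random element of $\mathcal C$ with density proportional to $e^{-p(x)}$, and put $\xi:=p'$, $\zeta:=p''$ and $\omega:=p'''$. These are linear functions of $p$. Differentiating under the integral gives
$$\begin{gathered}F'=-\mathrm E\xi,\qquad F''=\operatorname{Var}\xi-\mathrm E\zeta,\\ F'''=-\mathrm E(\xi-\mathrm E\xi)^3+3\operatorname{Cov}(\xi,\zeta)-\mathrm E\omega .\end{gathered}\tag{3.3}$$
We claim that
$$\sup_{t\in T}\kappa_t\le F'',\qquad\operatorname{Var}\xi\le\vartheta F'',\qquad\mathrm E|\zeta|\le\vartheta F'',\qquad|\mathrm E\omega|\le6(\vartheta F'')^{3/2}.\tag{3.4}$$

Suppose first that $T$ is finite, and fix $t_0\in T$. Triangulate each facet of $\mathcal C$ that does not contain $p_{t_0}$, using its extreme rays, and adjoin $p_{t_0}$ to each piece. The resulting simplicial cones partition $\mathcal C$ up to a null set, as one sees by moving from a point of $\mathcal C$ in the direction $-p_{t_0}$. Each of them is generated by $\{p_t\}_{t\in I}$ for some $I\subseteq T$ with $|I|=D$ and $t_0\in I$.

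Let $I$ be the random index set of the cone that contains $p$. Conditionally on $I$,
$$p=\sum_{t\in I}Y_t\,\frac{p_t}{p_t(x)},$$
where the $Y_t$ are independent exponential variables with mean one. Consequently,
$$\xi=\sum_{t\in I}Y_tu_t,\qquad\zeta=\sum_{t\in I}Y_t(u_t^2-\kappa_t),\qquad\omega=\sum_{t\in I}Y_tw_t .$$
With $V:=\operatorname{Var}\big(\sum_{t\in I}u_t\big)$, the law of total variance gives
$$\operatorname{Var}\xi=V+\mathrm E\sum_{t\in I}u_t^2,\qquad F''=V+\mathrm E\sum_{t\in I}\kappa_t .\tag{3.5}$$

Since $t_0\in I$ always, we have $\kappa_{t_0}\le F''$. The value of $F''$ does not depend on the partition, so this holds for every $t_0$. The second and third inequalities in (3.4) follow from (3.5), because $u_t^2\le\vartheta\kappa_t$ and $|u_t^2-\kappa_t|\le\vartheta\kappa_t$. Finally,
$$|\mathrm E\omega|\le6\vartheta^{3/2}\big(\max_t\kappa_t\big)^{1/2}\,\mathrm E\sum_{t\in I}\kappa_t\le6(\vartheta F'')^{3/2}.$$

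Now let $T$ be arbitrary and fix $t_0\in T$. Since $W$ is separable, there are increasing finite subsets of $T$, all containing $t_0$, whose functions generate full-dimensional cones with dense union in $\mathcal C$. This union is convex, so it contains $\operatorname{int}\mathcal C$. By dominated convergence, the moments in (3.3) and (3.4) for these cones converge to those for $\mathcal C$. This proves (3.4).

In particular, $F$ is convex. By (3.3), (3.4) and Lemma 3.1(a), (b),
$$|F'''|\le2(\vartheta F'')^{3/2}+3(\vartheta F'')^{1/2}\cdot4\vartheta F''+6(\vartheta F'')^{3/2}=20(\vartheta F'')^{3/2}.$$
By Lemma 3.1(d), $(F')^2\le\vartheta DF''$. After multiplication of $F$ by $100\vartheta^3$, these are the two inequalities required in Definition 2.1.

It remains to examine the boundary. By (3.4) and Lemma 3.2, the open set $\{x+h\mid25\vartheta^3h^\top\nabla^2F(x)h<1\}$ lies in every $\Omega_t(c)$, and hence in $\Omega(c)$. Let $x^*$ be a boundary point and put $\phi(\tau):=F(x+\tau(x^*-x))$. Applying this inclusion along the segment gives
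$$25\vartheta^3(1-\tau)^2\phi''(\tau)\ge1\qquad(0\le\tau<1).$$
So $\phi(\tau)\to\infty$ as $\tau\uparrow1$. For a convex function, the limit along such a segment equals the lower limit at $x^*$ [17, Theorem 7.5]. This completes the proof. □

**Corollary 3.4.** *Under Assumption 2.2, every system of affine SOC constraints satisfies*
$$\rho\le\nu^*\le800(\rho+1)(\rho+2),$$
*and every system of affine hyperbolic constraints of degree at most $r$ satisfies $\rho\le\nu^*\le100\,r^4\binom{\rho+r}r$.*

*Proof.* For every $c$, the functions $p_t$ lie in $W_0$. Combine Theorem 3.3 with Propositions 2.3 and 2.4(a). □

## 4 A barrier of optimal order for convex quadratic constraints

In this section, every $q_t$ is a concave quadratic. Subtracting $c(t)$ preserves this property and the gradient rank, so it suffices to construct a barrier for $\Omega$.

By Proposition 2.4(b), each $q_t$ is the sum of a quadratic from a space of dimension at most $\rho$ and a quadratic in $\rho$ variables. The second summand can contribute about $\rho^2/2$ dimensions to (3.2). The two summands need not be concave, so we cannot treat them separately. Instead, we remove the extra dimensions by making the Hessian of the second summand as large as concavity of the sum permits.

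### 4.1 Construction

Choose a space $W_1$ such that
$$W:=W_0+\mathcal Q=W_1\oplus\mathcal Q .$$
Then $\dim W_1\le\rho$. We write elements of $W$ as $q=a+b$, with $a\in W_1$ and $b\in\mathcal Q$. Let
$$\mathcal V:=\{q\in W\mid q\text{ is concave and }q\ge0\text{ on }\Omega\}.$$
This is a closed convex cone that contains every $q_t$.

Suppose that $a+b\in\mathcal V$ for some $b$. Define the symmetric matrix $\Gamma(a)=\Pi\Gamma(a)\Pi$ by
$$v^\top\Gamma(a)v=\sup\{h^\top(\nabla^2a)h\mid\Pi h=v\}\qquad(v\in L).$$
The supremum is at most $-v^\top(\nabla^2b)v$, so it is finite. It is the quadratic form of the generalized Schur complement of the $L^\perp$ block of $\nabla^2a$. In particular, $\Gamma$ is Borel measurable. By definition, for any $\hat b\in\mathcal Q$,
$$a+\hat b\text{ is concave}\iff\nabla^2\hat b\preceq-\Gamma(a).\tag{4.1}$$

We integrate over the set on which equality holds:
$$\mathcal S:=\{a+b\in\mathcal V\mid\nabla^2b=-\Gamma(a)\}.$$
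For $x\in\mathbb R^n$, define the linear map
$$J_x:W\to\Theta:=W_1\times L\times\mathbb R,\qquad J_x(a+b):=(a,\nabla b(x),b(x)).$$
Note that $\dim\Theta\le2\rho+1$, and that $q(x)$ and $\nabla q(x)$ are linear functions of $J_xq$.

**Lemma 4.1.** *For every $x\in\mathbb R^n$, the following statements hold.*

(a) *The set $\mathcal C_x:=J_x\mathcal V$ is a convex cone with nonempty interior in $\Theta$.*

(b) *The map $J_x$ is a bijection from $\mathcal S$ onto $\mathcal C_x$.*

(c) *The measure $\mu$ on $\mathcal S$ that corresponds under this bijection to a fixed Lebesgue measure on $\Theta$ does not depend on $x$.*

*Proof.* (a) The set $\mathcal C_x$ is a linear image of a convex cone, so it suffices to show that it spans $\Theta$. The tangent function $q_t(\bar x)+\nabla q_t(\bar x)^\top(\,\cdot-\bar x)$ belongs to $\mathcal Q$ and majorizes $q_t$. Hence it belongs to $\mathcal V$, as does the constant $1$. The images of these functions span $\{0\}\times L\times\mathbb R$. Moreover, the $W_1$-components of the $q_t$ span $W_1$.

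(b) Given $q=a+b\in\mathcal V$, put
$$\hat q(x'):=q(x')+\tfrac12(x'-x)^\top\big(-\Gamma(a)-\nabla^2b\big)(x'-x).$$
The added term belongs to $\mathcal Q$. By (4.1), $\hat q$ is concave and $\hat q\ge q$. Thus $\hat q\in\mathcal S$ and $J_x\hat q=J_xq$, which proves surjectivity. Injectivity holds because, on $\mathcal S$, the data $J_xq$ determine $a$ as well as the value, gradient and Hessian of $b$.

(c) Let $x'=x+v$. The change of coordinates from $\mathcal C_x$ to $\mathcal C_{x'}$ is
$$(a,l,s)\longmapsto\big(a,\ l-\Gamma(a)v,\ s+l^\top v-\tfrac12v^\top\Gamma(a)v\big).$$
For each fixed $a$, this is an affine map of $(l,s)$ with determinant one. By Fubini's theorem, it preserves Lebesgue measure. □

We now define
$$F(x):=\log\int_{\mathcal S}e^{-q(x)}\,d\mu(q)\qquad(x\in\Omega).\tag{4.2}$$

**Lemma 4.2.** *The function $F$ is finite and smooth on $\Omega$, and it tends to infinity at every boundary point. For each $x\in\Omega$, if $q$ has the law $\mathrm P_x:=e^{-q(x)-F(x)}\mu$, then $J_xq$ has a distribution of the type considered in Lemma 3.1.*

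*Proof.* Let $x\in\Omega$, and take a ball in $\Omega$ centered at $x$. By concavity, every $q\in\mathcal V$ satisfies $0\le q\le2q(x)$ on this ball. So $\|q\|\le\beta q(x)$ on $\mathcal V$ for some $\beta$. Hence the part of $\mathcal C_x$ on which $q(x)\le1$ is bounded. Together with Lemma 4.1, this proves that $F(x)$ is finite and gives the last claim.

On the ball of half the radius, we have $q\ge q(x)/2$. Dominated convergence therefore permits differentiation of any order under the integral.

Let $x^*\in\partial\Omega$. There are points $x^j\to x^*$ and indices $s_j\in T$ with $q_{s_j}(x^j)\le0$. A limit point $q^*$ of $q_{s_j}/\|q_{s_j}\|$ is a nonzero element of $\mathcal V$ with $q^*(x^*)=0$.

Put $\theta^*:=J_{x^*}q^*$. If $\theta^*=0$, then $\nabla q^*(x^*)=0$, so $q^*\le0$ everywhere by concavity. Then $q^*$ would vanish on $\Omega$, which is impossible. Hence $\theta^*\ne0$.

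For a ball $B\subseteq\mathcal C_{x^*}$, the set $B+\mathbb R_+\theta^*\subseteq\mathcal C_{x^*}$ has infinite volume, and the linear function $q(x^*)$ is bounded on it. Thus $\int e^{-q(x^*)}d\mu=\infty$. By Fatou's lemma, $F(x)\to\infty$ as $x\to x^*$. □

### 4.2 Self-concordance

The second derivative of $q\in\mathcal S$ is not a linear function of $J_xq$, so Lemma 3.1 does not apply to it. We control it by using the log-concavity of first derivatives at *neighboring* points. Lemma 4.1(c) makes this possible.

**Theorem 4.3.** *Let $\{q_t\}_{t\in T}$ be any family of concave quadratics that are positive on a common nonempty open set and have gradient rank $\rho\ge1$. Let $F$ be given by (4.2). Then $10^8F$ is a $10^8(2\rho+1)$-barrier on $\Omega$. Consequently, there is an absolute constant $C$ such that*
$$\rho\le\nu^*\le C\rho .$$

*Proof.* Fix $x\in\Omega$ and $h$. For $q\in\mathcal S$, write
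$$q(x+\tau h)=q(x)+\tau\xi-\tfrac12\tau^2\eta,\qquad\eta\ge0 .$$
Let $\mathrm E$ refer to $\mathrm P_x$, and put $\bar\xi:=\xi-\mathrm E\xi$. As in (3.3),
$$F'=-\mathrm E\xi,\qquad F''=\mathrm E(\bar\xi^2+\eta),\qquad F'''=-\mathrm E\bar\xi^3-3\,\mathrm E(\bar\xi\eta).\tag{4.3}$$
Thus $F$ is convex. Since $\xi$ is linear in $J_xq$, Lemma 3.1(d) gives
$$(F')^2\le(2\rho+1)F''.\tag{4.4}$$

If $F''=0$, then $\bar\xi=\eta=0$ almost surely, and $F'''=0$. Otherwise, we scale $h$ so that $F''=1$. For $x+\tau h\in\Omega$, put
$$\psi(\tau):=F(x+\tau h)-F(x)-\tau F'.$$
Then
$$\frac{d\mathrm P_{x+\tau h}}{d\mathrm P_x}=\exp\big(-\tau\bar\xi+\tfrac12\tau^2\eta-\psi(\tau)\big).\tag{4.5}$$
Moreover, $-\psi'(\tau)$ is the mean, under $\mathrm P_{x+\tau h}$, of
$$X_\tau:=\bar\xi-\tau\eta=\nabla q(x+\tau h)^\top h-\mathrm E\xi .$$
This variable is an affine function of $J_{x+\tau h}q$. Hence Lemma 3.1 applies to it under $\mathrm P_{x+\tau h}$.

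Let $\tau_0:=1/50$ and $A:=\{q\in\mathcal S\mid\bar\xi^2+\eta\le4\}$. By (4.3) and Markov's inequality, $\mathrm P_x(A)\ge3/4$. Suppose that
$$|\tau|\le\tau_0,\qquad x+\tau h\in\Omega,\qquad\psi(\tau)\le\tfrac13.\tag{4.6}$$
Then (4.5) yields
$$\mathrm P_{x+\tau h}(A)\ge\tfrac34e^{-1/25-1/3}>\tfrac12 .$$
On $A$ we have $|X_\tau|\le2.08$. Lemma 3.1(c) therefore gives $|\psi'(\tau)|\le15$.

Consider the largest interval containing $0$ on which (4.6) holds. On this interval, $\psi\le15\tau_0=0.3<1/3$. By Lemma 4.2, $\psi$ is continuous on its domain and tends to infinity at any finite endpoint of that domain. So the interval is all of $[-\tau_0,\tau_0]$, and $\psi(\pm\tau_0)\le0.3$.

Integrating (4.5) for $\tau=\pm\tau_0$ and averaging, we obtain
$$1+\frac{\tau_0^4}8\,\mathrm E\eta^2\le\mathrm E\big[\cosh(\tau_0\bar\xi)\,e^{\tau_0^2\eta/2}\big]\le e^{0.3}<\frac32 .$$
Hence $(\mathrm E\eta^2)^{1/2}\le2/\tau_0^2=5000$. Since $\mathrm E\bar\xi^2\le1$, it follows from (4.3), Lemma 3.1(a) and the Cauchy–Schwarz inequality that $|F'''|\le15002$.

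For general $h$, we thus have $|F'''|\le2\cdot10^4(F'')^{3/2}$. Together with (4.4) and Lemma 4.2, this proves the first assertion.

Applying the first assertion to the families $\{q_t-c(t)\}$ gives the upper bound on $\nu^*$. The lower bound is Proposition 2.3. □

We have made no attempt to optimize the constant. If all $q_t$ are affine and $\rho=n$, then $\mathcal S$ is the cone of affine functions that are nonnegative on $\Omega$. In that case (4.2) is the universal barrier, up to an additive constant.

## 5 Iteration bounds and examples

Suppose that $\Omega$ is bounded, and let $\Phi$ be a $\nu$-barrier on it. Write $\|v\|_x^*:=(v^\top\nabla^2\Phi(x)^{-1}v)^{1/2}$. For $f\ne0$, the standard path-following method [13, Section 4.2.4] reads as follows.

**Algorithm 1**

**Step 0 (Initialization):** Choose $\varepsilon>0$ and $x^0\in\Omega$ with $\|\nabla\Phi(x^0)\|_{x^0}^*\le1/9$. Set $\sigma_0:=0$ and $k:=0$.

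**Step 1 (Stopping test):** If $\varepsilon\sigma_k\ge\nu+(1/9+\sqrt\nu)/8$, return $x^k$.

**Step 2 (Path parameter):** Set $\sigma_{k+1}:=\sigma_k+5/(36\|f\|_{x^k}^*)$.

**Step 3 (Newton step):** Set $x^{k+1}:=x^k-\nabla^2\Phi(x^k)^{-1}\big(\sigma_{k+1}f+\nabla\Phi(x^k)\big)$. Increase $k$ by one and go to Step 1.

Let $\Delta$ be the difference between the largest and smallest values of $f^\top x$ on $\operatorname{cl}\Omega$. By the analysis in [13], the algorithm returns a feasible $\varepsilon$-optimal point after $O(\sqrt\nu\log(2+\nu\Delta/\varepsilon))$ steps. Theorem 4.3 and Corollary 3.4 give the following consequence.

**Corollary 5.1.** *Suppose that $\Omega$ is nonempty and bounded, and that a starting point as in Step 0 is given. With the barriers constructed above, Algorithm 1 takes*

$$O\big(\sqrt\rho\,\log(2+\rho\Delta/\varepsilon)\big)\ \text{ steps for (1.3)},\qquad O\big(\rho\log(2+\rho\Delta/\varepsilon)\big)\ \text{ steps for (1.1)}.$$

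The implied constants are absolute. The bounds count Newton steps only. They allow a continuum of active indices, degenerate lower-level minimizers, nonunique solutions, and constraints that are active at the vertex of the cone.

**Example 1.** Let $q_t(x)=1-x^\top H(t)x$, where the matrices
$$H(t)=\sum_{i=1}^k\alpha_i(t)H_i+VN(t)V^\top$$
are positive semidefinite and uniformly bounded. Here the $H_i$ are fixed symmetric matrices and $V\in\mathbb R^{n\times k}$ is fixed. The numbers $\alpha_i(t)$ and the symmetric matrices $N(t)$ are otherwise arbitrary, so neither summand need be semidefinite.

Every gradient at $x$ lies in $\operatorname{span}\{H_1x,\dots,H_kx\}+\operatorname{range}V$. Hence $\rho\le2k$. Table 1 compares the available bounds.

| Construction | Parameter |
|---|---|
| Sum of logarithmic barriers | $\lvert T\rvert$, if $T$ is finite |
| Universal barrier | $n$ |
| Composition with a universal barrier on $\operatorname{span}\{q_t\}$ | $O(k^2)$ |
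| Theorem 4.3 | $O(k)$ |

Table 1: Barrier parameters for Example 1

**Example 2.** Let $P$ be a hyperbolic polynomial of degree $r$, in any number of variables. Consider the robust constraint that $g_0(x)+\sum_{i=1}^kt_ig_i(x)$ lie in its hyperbolicity cone for all $t$ in an arbitrary set $T\subseteq\mathbb R^k$, where the $g_i$ are affine. Then $q_t(x)$ is a polynomial of degree at most $r$ in $t$, so $D\le\binom{k+r}r$. If $\Omega\neq\emptyset$, Theorem 3.3 gives a barrier whose parameter depends only on $k$ and $r$.

## 6 Concluding Remarks

We have shown that the largest possible size of a nondegenerate local reduction controls the barrier parameter of a system of convex quadratic, affine SOC, or fixed-degree affine hyperbolic constraints. For convex quadratic constraints, it equals the worst-case barrier parameter up to an absolute constant. For a finite system, this quantity is simply the rank of the Jacobian at a generic point.

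Three questions remain open. First, we do not know whether $\nu^*=O(\rho)$ for all affine SOC systems, since the construction in Section 4 uses concavity of the determinants. Second, we do not know whether $\nu^*$ can be bounded in terms of $\vartheta$ and the gradient rank alone when the $q_t$ are not polynomials. Third, it would be useful to have efficiently computable barriers with parameter close to $\rho$, as in [10] for linear constraints.

## References

[1] Anstreicher, K.M.: The volumetric barrier for convex quadratic constraints. Math. Program. **100**, 613–662 (2004)

[2] Brešar, M., Šemrl, P.: On locally linearly dependent operators and derivations. Trans. Amer. Math. Soc. **351**, 1257–1275 (1999)

[3] Bubeck, S., Eldan, R.: The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587 (2015)

[4] Güler, O.: Barrier functions in interior point methods. Math. Oper. Res. **21**, 860–885 (1996)

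[5] Güler, O.: Hyperbolic polynomials and interior point methods for convex programming. Math. Oper. Res. **22**, 350–377 (1997)

[6] Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Rev. **35**, 380–429 (1993)

[7] Hildebrand, R.: Canonical barriers on convex cones. Math. Oper. Res. **39**, 841–850 (2014)

[8] Kapelevich, L., Coey, C., Vielma, J.P.: Sum of squares generalizations for conic sets. Math. Program., doi:10.1007/s10107-022-01831-6 (2022)

[9] Kumar, M., Saraf, S.: Arithmetic circuits with locally low algebraic rank. Theory Comput. **13**, article 6 (2017)

[10] Lee, Y.T., Sidford, A.: Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow. In: Proc. 55th IEEE Symposium on Foundations of Computer Science, 424–433 (2014)

[11] Lee, Y.T., Yue, M.-C.: Universal barrier is $n$-self-concordant. Math. Oper. Res. **46**, 1129–1148 (2021)

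[12] Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms **30**, 307–358 (2007)

[13] Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer Academic Publishers, Boston (2004)

[14] Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)

[15] Okuno, T., Fukushima, M.: Local reduction based SQP-type method for semi-infinite programs with an infinite number of second-order cone constraints. J. Global Optim. **60**, 25–48 (2014)

[16] Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)

[17] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[18] Song, Z., Zhang, R.: A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)
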